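# Sparse Learning without Storing the Data: Message Passing Is Optimal under Subquadratic Memory and Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a sparse model can be learned by an algorithm that cannot store its data. The data are $n\approx\delta d$ Gaussian examples in dimension $d$, labelled by a noisy generalized linear model with independent coefficients. We prove that no algorithm whose number of passes times memory is $o(d^2)$ has smaller error than the stable fixed point of Bayes approximate message passing (AMP). The same holds for distributed protocols with $o(d^2)$ bits of communication among small machines. There is no restriction on running time or on the form of the updates. For linear regression, AMP attains the bound with $O(d\log d)$ bits at all but countably many $\delta$. Thus the conjectured "hard phase" of sparse learning is unconditionally hard for these algorithms. In particular, when $s/d$ is a small constant, they need $(2-o(1))\,s\log(d/s)$ examples to learn an $s$-sparse model. At low noise, an arbitrarily small fraction of this number suffices if the data can be stored.

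## 1 Introduction

When the number of examples $n$ and the dimension $d$ are both large, the $n\times d$ data matrix is the bottleneck of sparse learning. Zhang, Yang, Jin and Zhou (2015) replace it by a random projection with $O((n+d)m)$ entries, where $m\ll\min(n,d)$. They show that the regularized empirical risk minimizer is approximately recovered when its primal and dual solutions are sparse. Multi-pass and distributed solvers avoid storing the matrix in other ways. All of these methods raise the same question: *what is the best accuracy that can be reached without holding the data?*

We answer this question in the standard probabilistic model of sparse learning. The coordinates of $w\in\mathbb R^d$ are drawn independently from a prior $\pi$, which may put most of its mass at zero, and

$$
x_i\sim\mathcal N(0,I/d),\qquad r_i=x_i^\top w+\sigma\xi_i,\qquad y_i\sim K(\cdot\mid r_i),\qquad i\in[n]. \tag{1}
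$$

Here $\xi_i\sim\mathcal N(0,1)$, $n/d\to\delta$, and $K$ is an arbitrary Markov kernel. The learner sees the pairs $(x_i,y_i)$. The choices $y=r$, $y=\operatorname{sign}(r)$ and $y=|r|$ give regression, classification and phase retrieval.

Two error levels are known for such models: that of the Bayes estimator and that of AMP (Krzakala et al., 2012; Barbier et al., 2019). For sparse priors they differ on a range of $\delta$ called the *hard phase*. It is widely conjectured that efficient algorithms cannot beat AMP there. We prove this statement with efficiency measured by memory and passes, or by communication.

The proof rests on the following principle.

> As long as the messages exchanged so far leave an error $v$ in the model, no machine can predict the noise in its own examples better than AMP does at error $v$. Each coordinate of $w$ is then seen through a channel no better than the one AMP sees.

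To cross the hard phase, an algorithm must pass through an error level $v$ at which one step of AMP would *increase* the error. We halt the algorithm when it reaches that level and derive a contradiction from the principle.

There are two obstacles. First, the Bayes error can jump after a single message, so we measure progress by a potential that is stable under $o(d)$ extra bits of information. Second, one short message, such as $\sum_i x_i$, reveals each example to anyone who knows the others. This defeats the usual leave-one-out argument. We repair it by viewing the features as a noisy copy of features that nobody observes.

## 2 Related Work

AMP was introduced by Donoho, Maleki and Montanari (2009), analyzed by Bayati and Montanari (2011), and extended to generalized linear models by Rangan (2011). The result closest to ours is that of Celentano, Montanari and Wu (2020), extended by Montanari and Wu (2024). They prove that Bayes AMP is optimal among first-order methods with Lipschitz updates and a number of iterations that stays fixed as $d\to\infty$. Our bound allows arbitrary messages and a number of rounds that grows with $d$. For first-order methods run at logarithmic precision, it covers $o(d/\log d)$ iterations.

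Other evidence for the hard phase also concerns particular classes of methods. These include convex penalties (Celentano and Montanari, 2022), local search (Gamarnik and Zadik, 2022) and low-degree polynomials (Bandeira et al., 2022). Reeves, Xu and Zadik (2019) located the AMP threshold $2s\log(d/s)$ in the sparse limit.

For sparse regression, Steinhardt and Duchi (2015) and Braverman et al. (2016) prove memory and communication lower bounds. These are informative when the memory, or the communication per machine, is below $d$. Following Raz (2016), Sharan, Sidford and Valiant (2019) and OpenAI (2026) treat subquadratic memory. They bound the number of fresh examples needed for high-precision regression in one pass. Dudeja and Hsu (2024) reduce multi-pass algorithms to communication protocols, as we do, and obtain polynomial tradeoffs for tensor PCA and related problems. Our bound is of a different kind, since it identifies the exact limiting error on a fixed data set.

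The outline of our argument is that of the cavity method (Mézard and Montanari, 2009). Other borrowed tools are credited where they are used.

## 3 Algorithms

**Protocols.** The examples are divided among machines according to a fixed partition. At each step, the transcript so far selects a machine. That machine writes one bit on a public blackboard, and the bit is any measurable function of the transcript and the machine's examples. After $T$ steps, the output is computed from the transcript. Randomization is allowed.

This model contains the following methods. In each case we split the data into $L$ consecutive blocks and let $L\to\infty$ slowly.

- An algorithm that makes $J$ passes in a fixed order and keeps $S$ bits between examples. Writing its state at the end of each block gives $T=LJS$.
- Any estimator computed from a random projection with $O((n+d)m)$ entries of $O(\log d)$ bits. Each machine writes its contribution, so $T=O(Ldm\log d)$.
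- Any method that makes $J$ adaptive products with the data matrix or its transpose, at $O(\log d)$ bits of precision. Here $T=O(LJd\log d)$.

**Message passing.** Let $W\sim\pi$ and $\rho=\mathbb EW^2$. Throughout, $G,G',\xi$ are independent standard normal variables. For $\gamma\ge0$, let

$$
\operatorname{mmse}(\gamma)=\mathbb E\operatorname{Var}(W\mid \gamma W+\sqrt\gamma\,G).
$$

For $v\in[0,\rho]$, take an independent $M\sim\mathcal N(0,\rho-v)$ and set $Z=M+\sqrt v\,G$, $R=Z+\sigma\xi$ and $Y\sim K(\cdot\mid R)$. Define

$$
\Gamma(v)=\frac{\delta}{\sigma^2}\,\mathbb E\big[\mathbb E[\xi\mid M,Y]^2\big],\qquad F(v)=\operatorname{mmse}(\Gamma(v)). \tag{2}
$$

The *state evolution* of Bayes AMP is $v_0=\operatorname{Var}W$, $v_{t+1}=F(v_t)$. It decreases to a limit $v_{\rm AMP}$.

For linear regression, $\Gamma(v)=\delta/(\sigma^2+v)$. Let $X$ have rows $x_i^\top$. Starting from the prior mean and $e^{-1}=0$, the algorithm is

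$$
e^t=y-X\hat w^t+b_te^{t-1},\qquad \hat w^{t+1}=f_t(\hat w^t+X^\top e^t/\delta).
$$

Here $f_t(h)=\mathbb E[W\mid W+G/\sqrt{\Gamma(v_t)}=h]$ acts coordinatewise, and $\delta b_t$ is the average derivative of $f_{t-1}$ at the previous iteration. Bayati and Montanari (2011) prove that $\|\hat w^t-w\|^2/d\to v_t$ for each fixed $t$. An iteration takes one pass and stores $O(d)$ numbers. The updates are Lipschitz, so $O(\log d)$ bits per number suffice.

## 4 Main Results

### 4.1 Assumptions

**Assumptions about the data.** The data follow (1), with $\pi,K,\sigma,\delta$ fixed as $d\to\infty$.

- The prior $\pi$ is supported on $[-B,B]$ and is not a point mass.
- We have $\sigma>0$ and $\delta>0$.
- The labels lie in a standard Borel space. No regularity of $K$ is needed.

**Assumptions about the protocol.** Every machine holds $o(n)$ examples, and $T=o(d^2)$.

### 4.2 Theoretical Guarantees

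#### 4.2.1 General Priors

Define

$$
v_*=\sup\{v\in[0,\rho]:F(v)>v\}.
$$

**Theorem 1.** *Under the assumptions above, let the protocol output a list $\mathcal C\subset\mathbb R^d$ of $e^{o(d)}$ vectors. Then for every $v<v_*$,*

$$
\Pr\Big(\min_{c\in\mathcal C}\|w-c\|^2\le vd\Big)\to0 .
$$

*In particular, this holds for every algorithm with $J$ passes and $S$ bits of memory such that $JS=o(d^2)$.*

Because lists are allowed, the bound is not caused by an ambiguity such as the sign in phase retrieval. For regression it is exact.

**Corollary 1.** *Let $y=r$. For all but countably many $\delta$, we have $v_*=v_{\rm AMP}$. For these $\delta$, the infimum of the limiting errors of algorithms with $JS=o(d^2)$ is $v_{\rm AMP}$. It is approached with $J=O(1)$ and $S=O(d\log d)$.*

Thus increasing the product of passes and memory from order $d\log d$ to any $o(d^2)$ gains nothing. For other kernels, Theorem 1 is likewise exact whenever state evolution holds and $v_*=v_{\rm AMP}$.

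#### 4.2.2 Sparse Priors

Let $y=r$ and let $\pi$ be the Bernoulli($p$) law. Then $w$ has about $s=pd$ nonzero entries, and the estimate $0$ has squared error about $s$.

**Corollary 2.** *For every $\eta\in(0,1)$ there is $p_0>0$ such that, for each fixed $p<p_0$, the following hold with probability tending to one.*

1. *If $\delta\le(2-\eta)p\log(1/p)$, then for every $\sigma>0$, every algorithm with $JS=o(d^2)$ has $\|\hat w-w\|^2\ge(1-\eta)s$.*
2. *If $\delta\ge(2+\eta)p\log(1/p)$ and $\sigma^2\le\eta p/4$, one pass with $O(d\log d)$ bits achieves $\|\hat w-w\|^2\le\eta s$.*
3. *For every $\delta>0$ and all sufficiently small $\sigma>0$, one pass with $O(d^2\log d)$ bits achieves $\|\hat w-w\|^2\le\eta s$.*

The familiar sample size $2s\log(d/s)$ is therefore necessary for algorithms with $JS=o(d^2)$, even with unlimited running time.

## 5 Analysis

We first derive Theorem 1 from five lemmas and then prove the lemmas. The corollaries are proved in the appendix.

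### 5.1 Proof of Theorem 1

It suffices to treat $v>0$ with $F(v)>v$. Set

$$
\theta=\frac{v+F(v)}2,\qquad a=\mathbb E\operatorname{Var}(\xi\mid M,Y)=1-\frac{\sigma^2\Gamma(v)}{\delta}.
$$

Conditioning also on $R$ shows that $a\ge v/(v+\sigma^2)>0$.

By fixing its random coins we may assume that the protocol is deterministic. By padding we may assume that $T\ge d$. Choose $L\to\infty$ so slowly that $L^7T\le d^2$ and every machine holds $o(n/L)$ examples. Merge the machines into $L$ groups, and from now on call these groups machines. Machine $l$ holds the $n_l=(1+o(1))n/L$ examples indexed by $I_l$, denoted $(X_l,y_l)$. Put

$$
k=\lceil d/L^2\rceil,\qquad \alpha=1/L .
$$

**The potential.** Let $\Pi_t$ be the first $t$ bits of the transcript, and let $\lambda=1/(8B^2)$.

**Lemma 1.** *There is a function $\Psi(\Pi_t,w)$ with the following properties.*

*(a) For each $c\in\mathbb R^d$, $\ \mathbb E\big[e^{\lambda(d\Psi(\Pi_t,w)-\|w-c\|^2)}\mid\Pi_t\big]\le1$.*

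*(b) Changing one coordinate of $w$ within $[-B,B]$ changes $\Psi$ by at most $4B^2/d$.*

*(c) There are predictions $c_j=c_j(\Pi_t,w_1,\dots,w_{j-1})\in[-B,B]$ with $\sum_j(w_j-c_j)^2\le d\,\Psi(\Pi_t,w)$.*

**Halting.** Let $E_0,\dots,E_T$ be independent standard exponential variables. A referee who knows $w$ halts the protocol at the first time $\tau$ with

$$
\Psi(\Pi_\tau,w)<\theta+E_\tau/\sqrt d .
$$

Let $\mathcal E$ be the event that this happens, and set $\tau=T$ otherwise. The *record* is $\Pi=(\Pi_\tau,1_{\mathcal E})$. The noisy threshold is borrowed from the sparse vector technique of differential privacy (Dwork and Roth, 2014).

The record has three useful properties. First, it takes at most $2^{T+2}$ values. Second, each bit depends on a single machine, so

$$
\Pr(\Pi=\mathsf t\mid w,X,y)=A_{\mathsf t}(w)\prod_{l}B_{\mathsf t,l}(X_l,y_l) \tag{3}
$$

for some nonnegative functions $A_{\mathsf t},B_{\mathsf t,l}$. The same holds for $\Pi_t$, with $A_{\mathsf t}=1$.

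Third, the record is stable:

$$
\text{for fixed }(X,y),\text{ changing one coordinate of }w\text{ changes the law of }\Pi\text{ by }O(d^{-1/2}) \tag{4}
$$

in total variation. Indeed, if time $t$ is reached, the referee halts with probability $h_t=\min\{1,e^{-\sqrt d(\Psi(\Pi_t,w)-\theta)}\}$. By Lemma 1(b), the change alters $h_t$ by $O(d^{-1/2})h_t$. Couple the two runs by using the same $E_t$. They disagree with probability at most $O(d^{-1/2})\sum_t\Pr(t\text{ is reached})\,h_t=O(d^{-1/2})$.

**Hidden features.** We generate the data as follows. Take independent $\tilde x_i,x_i'\sim\mathcal N(0,I/d)$, and set

$$
x_i=\sqrt{1-\alpha}\,\tilde x_i+\sqrt\alpha\,x_i',\qquad z_i=\frac{\tilde x_i^\top w}{\sqrt{1-\alpha}},\qquad \sigma_w^2=\sigma^2-\frac{\alpha\|w\|^2}{(1-\alpha)d}.
$$

Then draw $r_i\sim\mathcal N(z_i,\sigma_w^2)$ and $y_i\sim K(\cdot\mid r_i)$. Given $w$, the pair $(x_i,r_i)$ is centered Gaussian with the same covariance as in (1), so the model is unchanged. Note that $\sigma_w=\sigma+O(\alpha)$.

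Write $\xi_i=(r_i-x_i^\top w)/\sigma$ and $\tilde\xi_i=(r_i-z_i)/\sigma$. Then $\mathbb E(\xi_i-\tilde\xi_i)^2=O(\alpha)$. Let $D_l=(\tilde X_l,X_l,r_l,y_l)$ collect the variables of machine $l$. By (3), the blocks $D_1,\dots,D_L$ are independent given $(\Pi,w)$.

For fixed $\varepsilon\in(0,1)$, choose a rounding map $Q$ with finite range, independent of $d$, such that $q_i=Q(\tilde\xi_i)$ satisfies $\mathbb E(\tilde\xi_i-q_i)^2\le\varepsilon^2$. Write $q_l=(q_i)_{i\in I_l}$.

In the next four lemmas, the $o(1)$ terms are uniform over $l$ and over the events, subspaces and predictions named. The first lemma says that no machine can locate the model.

**Lemma 2.** *If $V\subset\mathbb R^d$ is a subspace of dimension at most $k$ determined by $(\Pi,D_l,q_l)$, then*
$$\Pr\big(\operatorname{dist}(w,V)^2<vd\big)=o(1).$$
*Moreover, $I(w;D_l\mid\Pi)=O(n_l)$.*

Consequently, no machine can locate its noise.

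**Lemma 3.** *Let $\mathcal A$ be an event determined by $(\Pi,w)$. Let $U\subset\mathbb R^{n_l}$ be a subspace of dimension at most $k$ determined by $(\Pi,X_l)$. Then*

$$
\frac1{n_l}\mathbb E\big[1_{\mathcal A}\operatorname{dist}(q_l,U)^2\big]\ge a\Pr(\mathcal A)-2\varepsilon-o(1).
$$

The score of coordinate $j$ is $\zeta_j=\sigma^{-1}\sum_i x_{ij}\xi_i$, and its variance tends to $\delta/\sigma^2$. A fraction $a$ of this variance cannot be communicated.

**Lemma 4.** *With $a'=\delta a/\sigma^2$,*

$$
\frac1d\sum_j\mathbb E\big(a'-\operatorname{Var}(\zeta_j\mid\Pi,w)\big)_+=o(1).
$$

The remaining variance is $\delta/\sigma^2-a'=\Gamma(v)$, which limits the prediction of each coordinate.

**Lemma 5.** *Let $c_j\in[-B,B]$ be determined by $\Pi$ and the coordinates of $w$ other than $w_j$. Then*

$$
\frac1d\sum_j\mathbb E\big[1_{\mathcal E}(w_j-c_j)^2\big]\ge F(v)\Pr(\mathcal E)-o(1).
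$$

Apply Lemma 5 to the predictions of Lemma 1(c) at time $\tau$. On $\mathcal E$, their average loss is at most $\theta+\max_tE_t/\sqrt d$. Since $\mathbb E\max_tE_t=O(\log d)$,

$$
F(v)\Pr(\mathcal E)\le\theta\Pr(\mathcal E)+o(1).
$$

As $\theta<F(v)$, we get $\Pr(\mathcal E)\to0$. Outside $\mathcal E$ we have $\Psi(\Pi_T,w)\ge\theta$. Lemma 1(a), Markov's inequality and a union bound give

$$
\Pr\Big(\min_{c\in\mathcal C}\|w-c\|^2\le vd\Big)\le\Pr(\mathcal E)+e^{o(d)}e^{-\lambda(\theta-v)d}\to0. \qquad\blacksquare
$$

### 5.2 Proof of Lemma 1

For each value of $\Pi_t$, choose a probability measure $\omega$ on $[-B,B]^d$ that maximizes

$$
\mathbb E\Big[\log\int e^{-\lambda\|w-c\|^2}\omega(dc)\ \Big|\ \Pi_t\Big].
$$

A maximizer exists by weak compactness. Define

$$
\Psi(\Pi_t,w)=-\frac1{\lambda d}\log\int e^{-\lambda\|w-c\|^2}\omega(dc).
$$

For $c$ in the cube, the derivative of the objective in the direction of the point mass at $c$ is nonpositive. This is (a), and it is the usual optimality condition for mixture likelihoods (Lindsay, 1983). For other $c$, project onto the cube. Part (b) is immediate.

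Part (c) is the exponential weights bound (Cesa-Bianchi and Lugosi, 2006). Let $\omega_j(du)$ be the probability measure proportional to $e^{-\lambda\sum_{i<j}(w_i-u_i)^2}\omega(du)$, and let $c_j=\int u_j\,\omega_j(du)$. The function $x\mapsto e^{-\lambda x^2}$ is concave on $[-2B,2B]$, so

$$
e^{-\lambda(w_j-c_j)^2}\ge\int e^{-\lambda(w_j-u_j)^2}\omega_j(du).
$$

The product of the right sides over $j$ telescopes to $e^{-\lambda d\Psi}$. $\blacksquare$

### 5.3 Proof of Lemma 2

Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density and $\psi$ the standard Cauchy density. Put

$$
\Lambda_i=\varphi_{\sigma_w}(r_i-z_i)/\psi(r_i).
$$

Let $D$ consist of one or two of the blocks. Let $P_0$ be the law under which the variables $r_i$ in these blocks are drawn independently from $\psi$, with all other rules unchanged. The true law $P$ has density $\Lambda=\prod_i\Lambda_i$ with respect to $P_0$, where the product runs over these blocks. Since $\Lambda_i\le C(1+r_i^2)$,

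$$
\mathbb E\Lambda\le e^{O(n/L)}. \tag{5}
$$

By (3), under $P_0$ the variables $w$ and $D$ are independent given $\Pi$, and also given $\Pi_t$. Mutual information is the smallest divergence from a product law. Hence $I(w;D\mid\Pi)\le \mathrm{KL}(P\|P_0)\le\log\mathbb E\Lambda$, which proves the second claim.

Now fix $t$ and any vector $c=c(\Pi_t,D)$, and set $H=\exp\big(\lambda(d\Psi(\Pi_t,w)-\|w-c\|^2)\big)$. Write $\Lambda[\,\cdot\,]=\mathbb E_{P_0}[\Lambda\mid\cdot\,]$. Under $P$ and given $\Pi_t$, the density of $(w,D)$ with respect to the product of its marginals is

$$
\iota=\frac{\Lambda\cdot\Lambda[\Pi_t]}{\Lambda[\Pi_t,w]\cdot\Lambda[\Pi_t,D]}.
$$

Lemma 1(a) gives $\mathbb E[H/\iota]\le1$. Jensen's inequality gives $\mathbb E\Lambda[\Pi_t]\le\mathbb E\Lambda$, and the reciprocal of each denominator factor has mean one. By Hölder's inequality with five factors and (5), $\mathbb EH^{1/5}\le e^{o(d)}$. Therefore

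$$
\Pr\Big(\Psi(\Pi_t,w)\ge\theta,\ \|w-c\|^2\le\tfrac{v+\theta}2d\Big)\le e^{-\lambda(\theta-v)d/10+o(d)}. \tag{6}
$$

Next, $\tau\ge1$ with probability $1-o(1)$. Indeed, with $\bar w=\mathbb EW$, Lemma 1(c) gives

$$
\Psi(\Pi_0,w)\ge\frac1d\sum_j(w_j-\bar w)^2+\frac2d\sum_j(w_j-\bar w)(\bar w-c_j).
$$

The second sum is a martingale with bounded increments. So the right side tends in probability to $\operatorname{Var}W\ge F(v)>\theta$.

When $\tau\ge1$, we have $\Psi(\Pi_{\tau-1},w)\ge\theta$. Fix the values of $t=\tau-1$, of the last speaker $l'$, of $1_{\mathcal E}$ and of $q_l$. There are $e^{o(d)}$ choices, and for each of them $V$ is a function of $(\Pi_t,D_l,D_{l'})$.

The ball of radius $B\sqrt d$ in $V$ has a $\sqrt{(\theta-v)d/2}$-net with $e^{O(k)}=e^{o(d)}$ points. If $\operatorname{dist}(w,V)^2<vd$, some point $c$ of the net satisfies $\|w-c\|^2\le(v+\theta)d/2$. A union bound using (6) finishes the proof. $\blacksquare$

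### 5.4 Proof of Lemma 3

We need three aux*iliary* facts, which are proved in Section 5.7. The first is a version of the Gaussian behavior of random projections (Sudakov, 1978) that tolerates dependence between the measure and the direction.

**Lemma 6.** *Let $g$ be a standard Gaussian vector and $\mathcal Y$ a random element. Let $\mu$, determined by $\mathcal Y$, be a probability measure on pairs $(u,f)$, where $\|u\|\le\beta$ and $f:\mathbb R\to\mathbb R$ is $C$-Lipschitz and uniformly bounded. Let $V$ be spanned by the top $k$ eigenvectors of $\int uu^\top d\mu$, and let $P_V$ be the projection onto $V$. Then*

$$
\mathbb E\left|\int\Big[f(g^\top u)-\mathbb E_Gf\big(g^\top P_Vu+G\operatorname{dist}(u,V)\big)\Big]d\mu\right|\le C\beta\sqrt{\frac{2(I(g;\mathcal Y)+\log2)}k}.
$$

The second is a deconvolution statement.

**Lemma 7.** *Let $0<b_1\le b_2$, and let $\nu$ be a probability measure. Let $\kappa_d$ be measures on pairs $(m,y)$, with $m\in\mathbb R$, whose $y$-marginals are at most $\nu$. Suppose that, for all $h\in C_c^\infty(\mathbb R)$ and bounded measurable $h'$,*

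$$
\int\mathbb E_Gh(m+\sqrt{b_1}G)\,h'(y)\,d\kappa_d\to \gamma\,\mathbb Eh(\sqrt{b_2}G)\int h'd\nu .
$$

*Then, for every bounded measurable $\Phi$ with each $\Phi(\cdot,y)\in C_0(\mathbb R)$,*

$$
\int\Phi\,d\kappa_d\to \gamma\int\mathbb E\,\Phi(\sqrt{b_2-b_1}\,G,y)\,\nu(dy).
$$

The third is the reason for introducing the hidden features. For $i\in I_l$, let $\mathcal Y_i$ consist of $\Pi$, the labels $y_l$, and the pairs $(\tilde x_{i'},q_{i'})$ for $i'\in I_l\setminus\{i\}$.

**Lemma 8.** $\ \frac1{n_l}\sum_{i\in I_l}I(\tilde x_i;\mathcal Y_i)=O(L^2T/d)$.

**Reduction to predicting one example.** Let $\mathcal F_i$ be generated by $(\mathcal Y_i,\tilde x_i,X_l)$. We will show that all $\mathcal F_i$-measurable predictions $e_i$ satisfy

$$
\frac1{n_l}\sum_{i\in I_l}\mathbb E\big[1_{\mathcal A}(\tilde\xi_i-e_i)^2\big]\ge a\Pr(\mathcal A)-o(1). \tag{7}
$$

To see that this suffices, take $e_i=\sum_{i'\ne i}(P_U)_{ii'}q_{i'}$. Then

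$$
\sum_i\big((P_Uq_l)_i-e_i\big)^2=\sum_i(P_U)_{ii}^2q_i^2=O(k)=o(n_l).
$$

Since $\mathbb E(\tilde\xi_i-q_i)^2\le\varepsilon^2$ and $a\le1$, the lemma follows from (7) and the triangle inequality in $L^2$.

To prove (7) uniformly, take any sequence of choices of $l,\mathcal A,(e_i)$. Pass to a subsequence along which $\Pr(\mathcal A)\to\gamma$.

**The posterior.** Draw $r\sim\psi$ and $y\sim K(\cdot\mid r)$, and write their joint law as $\nu(dy)K^*(dr\mid y)$. Regard $\Lambda_i$ as a function of $(w,r)$. By (3) and Bayes' rule, the law of $(w,r_i)$ given $\mathcal F_i$ is

$$
N_i^{-1}\,\Lambda_i(w,r)\,\mu_i(dw)\,K^*(dr\mid y_i). \tag{8}
$$

Here $N_i$ is the normalizing constant, and $\mu_i$ is the probability measure proportional to

$$
\pi^{\otimes d}(dw)\,A_\Pi(w)\prod_{l'\ne l}\bar B_{\Pi,l'}(w)\prod_{i'\in I_l\setminus\{i\}}\int\Lambda_{i'}(w,r)\,1\Big\{Q\Big(\frac{r-z_{i'}}\sigma\Big)=q_{i'}\Big\}K^*(dr\mid y_{i'}),
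$$

where $\bar B_{\mathsf t,l'}(w)=\mathbb E[B_{\mathsf t,l'}(X_{l'},y_{l'})\mid w]$. The factor $B_{\Pi,l}$ cancels, so $\mu_i$ is determined by $\mathcal Y_i$.

By (8), $\mathbb E[1/\Lambda_i\mid\mathcal F_i]=1/N_i$. Hence, for bounded $h'$,

$$
\mathbb E[h'(y_i)/N_i]=\mathbb E[h'(y_i)/\Lambda_i]=\int h'd\nu. \tag{9}
$$

In particular, $\Pr(N_i<1/L)\le1/L$.

**Extracting a Gaussian component.** Write $z_i=g^\top u$, where $g=\sqrt d\,\tilde x_i$ and $u=w/\sqrt{(1-\alpha)d}$. Let $V_i$ be the subspace that Lemma 6 associates with $\mu_i$. By Lemma 2, the event

$$
\mathcal A_i=\mathcal A\cap\{\operatorname{dist}(u,V_i)^2\ge v\}
$$

differs from $\mathcal A$ with probability $o(1)$. It is determined by $(\mathcal Y_i,w)$. On $\mathcal A_i$, put

$$
m_i=g^\top P_{V_i}u+\sqrt{\operatorname{dist}(u,V_i)^2-v}\;G'.
$$

Define a measure $\kappa_d$ on triples $(m,y,e)$ by

$$
\int\Phi\,d\kappa_d=\frac1{n_l}\sum_{i\in I_l}\mathbb E\left[\frac{1\{N_i\ge1/L\}}{N_i}\int1_{\mathcal A_i}\,\mathbb E_{G'}\Phi(m_i,y_i,e_i)\,\mu_i(dw)\right].
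$$

By (9), its $y$-marginal is at most $\nu$.

Suppose for now that the $e_i$ lie in a fixed compact interval. Let $f(z,r,y,e)$ be bounded, uniformly Lipschitz in $(z,e)$, and zero unless $(z,r)$ lies in a fixed compact set. Put

$$
\mathcal Tf(m,y,e)=\mathbb E_G\int f(m+\sqrt vG,r,y,e)\,\frac{\varphi_\sigma(r-m-\sqrt vG)}{\psi(r)}\,K^*(dr\mid y).
$$

We claim that

$$
\frac1{n_l}\sum_{i\in I_l}\mathbb E\big[1_{\mathcal A}f(z_i,r_i,y_i,e_i)\big]=\int\mathcal Tf\,d\kappa_d+o(1). \tag{10}
$$

To see this, first replace $\mathcal A$ by $\mathcal A_i\cap\{N_i\ge1/L\}$ and use (8). Replacing $\sigma_w$ by $\sigma$ costs $O(\alpha)$, by (9).

For fixed $e$, the integral over $r$, multiplied by $1_{\mathcal A_i}$, is now a bounded Lipschitz function of $g^\top u$. This function is determined by $(\mathcal Y_i,w)$. Lemma 6 therefore replaces $g^\top u$ by $m_i+\sqrt vG$. By Lemma 8 and the bound $1/N_i\le L$, the average error is

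$$
O\Big(L\sqrt{L^2T/(dk)}\Big)=O(L^{-1/2}).
$$

Applying this to each point of a finite net of values of $e$, and then refining the net, allows $e=e_i$. This proves (10).

**Identifying the measure.** In (10), take

$$
f=h(z)\,h'(y)\,1\{|r|\le r_0\}\,\psi(r)/\varphi_\sigma(r-z).
$$

Given $w$, the triples $(z_i,r_i,y_i)$ are independent and identically distributed. Since $\|w\|^2/d\to\rho$, their law approaches that of $(Z,R,Y)$ in total variation. By the law of large numbers, the left side of (10) tends to

$$
\gamma\,\mathbb Eh(\sqrt\rho\,G)\int h'(y)K^*([-r_0,r_0]\mid y)\,\nu(dy).
$$

Also, $\mathcal Tf=\mathbb E_Gh(m+\sqrt vG)\,h'(y)K^*([-r_0,r_0]\mid y)$. Let $r_0\to\infty$, using the bound on the $y$-marginal. It follows that the $(m,y)$-marginal of $\kappa_d$ satisfies the hypothesis of Lemma 7 with $b_1=v$ and $b_2=\rho$.

**Bounding the loss.** Let $\chi(z,r)\in[0,1]$ be smooth and compactly supported, and take

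$$
f=\chi(z,r)\big((r-z)/\sigma-e\big)^2.
$$

Clip the $e_i$ to an interval containing all values of $(r-z)/\sigma$ on the support of $\chi$. This can only decrease $f$.

The function $\Phi(m,y)=\min_e\mathcal Tf(m,y,e)$ is bounded, and it is continuous and vanishes at infinity in $m$. By (10) and Lemma 7, the lower limit of the left side of (7) is at least

$$
\gamma\int\mathbb E\,\Phi(M,y)\,\nu(dy)=\gamma\min_{e(\cdot,\cdot)}\mathbb E\big[\chi(Z,R)\,(\xi-e(M,Y))^2\big].
$$

As $\chi\uparrow1$, the conditional expectations of $\chi$, $\chi\xi$ and $\chi\xi^2$ given $(M,Y)$ converge. By dominated convergence, the minimum tends to $a$. This proves (7). $\blacksquare$

### 5.5 Proof of Lemma 4

Fix $l$. Let $g_j$ be the $j$th column of $\sqrt d\,X_l$, and put $S_j=g_j^\top\xi_l/\sqrt{n_l}$. Machine $l$ contributes $\sqrt{n_l/d}\,S_j/\sigma$ to $\zeta_j$, and the contributions are independent given $(\Pi,w)$. So it suffices to prove, uniformly in $l$, that

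$$
\frac1d\sum_j\mathbb E\big(a-\operatorname{Var}(S_j\mid\Pi,w)\big)_+=o(1).
$$

Let $c_j=\mathbb E[S_j\mid\Pi,w]$ and $\mathcal A_j=\{\operatorname{Var}(S_j\mid\Pi,w)<a\}$. We must show that

$$
\frac1d\sum_j\mathbb E\big[1_{\mathcal A_j}(S_j-c_j)^2\big]\ge\frac ad\sum_j\Pr(\mathcal A_j)-o(1). \tag{11}
$$

**Rounding.** Put $u=q_l/\sqrt{n_l}$, so that $\|u\|\le\beta:=\max|Q|$. We have $\|X_l\|\le3$ except with probability $e^{-\Omega(d)}$. Hence

$$
\frac1d\sum_j\mathbb E(S_j-g_j^\top u)^2=\frac1{n_l}\mathbb E\|X_l^\top(\xi_l-q_l)\|^2\le9\varepsilon^2+o(1). \tag{12}
$$

**Decoupling.** Let $\mathcal H_j=(\Pi,g_1,\dots,g_{j-1})$. By the chain rule and Lemma 2,

$$
\sum_jI(g_j;w,q_l\mid\mathcal H_j)=I(X_l;w,q_l\mid\Pi)=O(n_l)=o(d).
$$

The columns are independent, so also $\sum_jI(g_j;\mathcal H_j)=I(X_l;\Pi)\le T+2$.

Choose $C$ with $\mathbb E\min(G^2,C/\beta^2)\ge1-\varepsilon$, and let

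$$
f_j(x)=1_{\mathcal A_j}\min\{(x-c_j)^2,C\}.
$$

In $\mathbb Ef_j(g_j^\top u)$, replace $(w,q_l)$ by a copy that is independent of $g_j$ given $\mathcal H_j$. By Pinsker's inequality, this costs $o(1)$ on average over $j$.

**Projection.** Apply Lemma 6 with $\mathcal Y=\mathcal H_j$ and with $\mu$ the conditional law of $(u,f_j)$. Call the resulting subspace $U_j$. The average error is $O(\sqrt{T/(dk)})=o(1)$.

Shifting a centered normal variable stochastically increases its absolute value. Thus, for $x\in\mathbb R$ and $0\le b\le\beta$,

$$
\mathbb E\min\{(x+bG)^2,C\}\ge\mathbb E\min\{b^2G^2,C\}\ge(1-\varepsilon)b^2 .
$$

We obtain

$$
\frac1d\sum_j\mathbb E\big[1_{\mathcal A_j}(g_j^\top u-c_j)^2\big]\ge\frac{1-\varepsilon}d\sum_j\mathbb E\big[1_{\mathcal A_j}\operatorname{dist}(u,U_j)^2\big]-o(1).
$$

The right side involves only $(\mathcal H_j,w,q_l)$, whose law was not changed by the decoupling. Each $U_j$ is determined by $(\Pi,X_l)$, so Lemma 3 applies. With (12), this gives (11) up to an absolute constant times $\varepsilon$. Since (11) does not involve $\varepsilon$, we may let $\varepsilon\to0$. $\blacksquare$

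### 5.6 Proof of Lemma 5

Write $b=\delta/\sigma^2$ and $\Gamma=\Gamma(v)=b-a'$. Pass to a subsequence along which $\Pr(\mathcal E)\to\gamma$.

**The conditional law of the score.** Given $(\Pi,w)$, the score $\zeta_j$ is a sum of $L$ independent terms. Each has unconditional third absolute moment $O(L^{-3/2})$. Put

$$
m_j=\mathbb E[\zeta_j\mid\Pi,w]+\sqrt{\big(\operatorname{Var}(\zeta_j\mid\Pi,w)-a'\big)_+}\;G'.
$$

Let $f_j$ be functions determined by $(\Pi,w)$ and uniformly bounded together with three derivatives. Lindeberg's replacement argument, applied conditionally, replaces $\zeta_j$ by a normal variable with the same conditional mean and variance. The expected error is $O(L^{-1/2})$. By Lemma 4, raising the variance to $a'$ where necessary costs $o(1)$ on average. Therefore

$$
\frac1d\sum_j\mathbb Ef_j(\zeta_j)=\frac1d\sum_j\mathbb Ef_j(m_j+\sqrt{a'}G)+o(1). \tag{13}
$$

Let $\kappa_d$ be the law of $(m_j,w_j)$ for a uniformly random $j$, restricted to $\mathcal E$. Its second marginal is at most $\pi$. Given $(w,\xi_1,\dots,\xi_n)$, the scores are independent centered normal variables whose common variance tends to $b$.

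Take $f_j=1_{\mathcal E}\,h'(w_j)\,h$ in (13) and use the law of large numbers. This shows that $\kappa_d$ satisfies the hypothesis of Lemma 7 with $b_1=a'$, $b_2=b$ and $\nu=\pi$.

**Changing one coordinate.** Replace $w_j$ by $u$, and write $\Delta=u-w_j$. This multiplies the density of $(X,r,y)$ by

$$
\exp\Big(\Delta\zeta_j-\frac{\Delta^2}{2\sigma^2}\sum_ix_{ij}^2\Big).
$$

This likelihood ratio has mean one, and $c_j$ depends on $w_j$ only through $\Pi$. So (4) gives

$$
\mathbb E\big[1_{\mathcal E}(w_j-c_j)^2\big]=\mathbb E\Big[1_{\mathcal E}\int(u-c_j)^2e^{\Delta\zeta_j-\Delta^2\sum_ix_{ij}^2/(2\sigma^2)}\pi(du)\Big]+O(d^{-1/2}).
$$

Insert a smooth, compactly supported cutoff $\chi(\zeta_j)\in[0,1]$, which can only decrease the right side. We may then replace $\sum_ix_{ij}^2/\sigma^2$ by its limit $b$.

By (13) and Lemma 7, the lower limit of the average over $j$ is at least $\gamma\,\mathbb E\,\Phi_\chi(\sqrt\Gamma G',W)$, where

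$$
\Phi_\chi(m,x)=\min_{|c|\le B}\mathbb E_G\Big[\chi(m+\sqrt{a'}G)\int(u-c)^2e^{(u-x)(m+\sqrt{a'}G)-(u-x)^2b/2}\pi(du)\Big].
$$

As $\chi\uparrow1$, Dini's theorem shows that $\Phi_\chi$ increases to

$$
\Phi(m,x)=\min_{|c|\le B}\int(u-c)^2e^{(u-x)m-(u-x)^2\Gamma/2}\pi(du).
$$

If $\Gamma=0$, then $\Phi(0,x)=\operatorname{Var}W=F(v)$. Otherwise, let $p_u$ be the $\mathcal N(\Gamma u,\Gamma)$ density. The exponential above equals $p_u(h)/p_x(h)$ at $h=m+\Gamma x$. Thus, for every $x$,

$$
\mathbb E\,\Phi(\sqrt\Gamma G',x)=\int\min_c\int(u-c)^2p_u(h)\,\pi(du)\,dh=\operatorname{mmse}(\Gamma)=F(v).
$$

Monotone convergence completes the proof. $\blacksquare$

### 5.7 Proofs of Lemmas 6, 7 and 8

**Lemma 6.** Call the integral $\Delta$. First suppose that $g$ is independent of $\mathcal Y$, and condition on $(\mathcal Y,P_Vg)$. Then $\Delta$ has mean zero.

The $(k+1)$st eigenvalue of $\int uu^\top d\mu$ is at most $\beta^2/k$. By Cauchy–Schwarz, $\Delta$ is a $C\beta/\sqrt k$-Lipschitz function of $(I-P_V)g$. Gaussian concentration gives $\mathbb Ee^{t|\Delta|}\le2e^{t^2C^2\beta^2/(2k)}$ for $t>0$.

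In general, as in Russo and Zou (2016), the Donsker–Varadhan inequality yields

$$
t\,\mathbb E|\Delta|\le I(g;\mathcal Y)+\log2+t^2C^2\beta^2/(2k).
$$

Optimize over $t$. $\blacksquare$

**Lemma 7.** The functions $m\mapsto\mathbb Eh(m+\sqrt{b_1}G)$, with $h\in C_c^\infty$, are dense in $C_0(\mathbb R)$. Indeed, a finite signed measure that annihilates them has zero Gaussian convolution, and hence zero Fourier transform.

The hypothesis is exactly the conclusion for such a function multiplied by $h'(y)$. Finite sums of these products are dense for the norm $\int\sup_m|\Phi(m,y)|\,\nu(dy)$, because $C_0(\mathbb R)$ is separable. Both sides of the conclusion are bounded by this norm, uniformly in $d$. $\blacksquare$

**Lemma 8.** We use the Gaussian strong data processing inequality (Erkip and Cover, 1998; see Anantharam et al., 2013, for tensorization). Suppose $(x,\tilde x)$ are jointly Gaussian vectors whose squared canonical correlations are at most $1-\alpha$. If $\Pi$ is independent of $\tilde x$ given $x$, then $I(\Pi;\tilde x)\le(1-\alpha)I(\Pi;x)$.

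All indices below lie in $I_l$. Let $\mathcal C_i$ consist of $(w,r_l,y_l)$, the $\tilde x_{i'}$ with $i'\ne i$, and the $x_{i'}$ with $i'<i$. Given $\mathcal C_i$, the vector $\tilde x_i$ is Gaussian with covariance at most $I/d$, and $x_i'$ is an independent $\mathcal N(0,I/d)$ vector. So the inequality applies conditionally. Put

$$
a_i=I(\Pi;\tilde x_i\mid\mathcal C_i),\qquad b_i=I(\Pi;x_i\mid\mathcal C_i,\tilde x_i).
$$

Then $I(\Pi;x_i\mid\mathcal C_i)=a_i+b_i$. Hence $a_i\le(1-\alpha)(a_i+b_i)$, which gives $a_i\le b_i/\alpha$. By the chain rule,

$$
\sum_ib_i=I(\Pi;X_l\mid w,r_l,y_l,\tilde X_l)\le T+2 .
$$

Finally, $\mathcal Y_i$ is determined by $(\Pi,\mathcal C_i)$, so

$$
I(\tilde x_i;\mathcal Y_i)\le I(\tilde x_i;r_i\mid w)+a_i=O(1)+a_i .
$$

The average over $i$ is $O(1+T/(\alpha n_l))=O(L^2T/d)$. $\blacksquare$

## 6 Conclusion and Future Work

We have shown that the stable fixed point of message passing limits every algorithm for the model (1) whose communication, or whose passes times memory, is subquadratic. For linear regression this determines the best possible error outside a countable set of sampling ratios. It also explains the sample size $2s\log(d/s)$ without any complexity assumption.

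The result is not a lower bound on running time. The proof uses Gaussian features, a bounded product prior, $\sigma>0$ and $n$ proportional to $d$. It remains open to treat sparsity $s=o(d)$, correlated features, and algorithms with random access to the examples.

## References

- V. Anantharam, A. Gohari, S. Kamath, C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.
- A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein, I. Zadik. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. NeurIPS, 2022.
- J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. PNAS, 2019.
- M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory, 2011.
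- M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
- M. Celentano, A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. Ann. Statist., 2022.
- M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
- D. Donoho, A. Maleki, A. Montanari. Message-passing algorithms for compressed sensing. PNAS, 2009.
- R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. Ann. Statist., 2024.
- C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.
- E. Erkip, T. Cover. The efficiency of investment information. IEEE Trans. Inf. Theory, 1998.
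- D. Gamarnik, I. Zadik. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. Ann. Statist., 2022.
- F. Krzakala, M. Mézard, F. Sausset, Y. Sun, L. Zdeborová. Statistical-physics-based reconstruction in compressed sensing. Phys. Rev. X, 2012.
- B. Lindsay. The geometry of mixture likelihoods: a general theory. Ann. Statist., 1983.
- M. Mézard, A. Montanari. *Information, Physics, and Computation*. Oxford, 2009.
- A. Montanari, Y. Wu. Statistically optimal first-order algorithms: a proof via orthogonalization. Information and Inference, 2024.
- OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.
- S. Rangan. Generalized approximate message passing for estimation with random linear mixing. ISIT, 2011.
- R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. FOCS, 2016.
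- G. Reeves, J. Xu, I. Zadik. All-or-nothing phenomena: from single-letter to high dimensions. CAMSAP, 2019.
- D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
- V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.
- J. Steinhardt, J. Duchi. Minimax rates for memory-bounded sparse linear regression. COLT, 2015.
- V. Sudakov. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. Soviet Math. Dokl., 1978.
- L. Zhang, T. Yang, R. Jin, Z.-H. Zhou. Sparse learning for large-scale and high-dimensional data: a randomized convex-concave optimization approach. arXiv:1511.03766, 2015.
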